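\documentclass[envcountsect, envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\ensuremath{\mathbf{E}}}
\newcommand{\Q}{\ensuremath{\mathcal{Q}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\pagestyle{headings}
\title{Randomly Signed $k$-CNFs of Degree $(1-o(1))\,k2^k\ln 2$ Are
Almost Satisfiable, for every Skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Randomly Signed $k$-CNFs}
\institute{}

\maketitle

\begin{abstract}
  The {\em skeleton} of a CNF formula consists of the variable sets of
  its clauses. For large $k$, the smallest known unsatisfiable linear
  $k$-CNFs arise by fixing a skeleton and choosing all signs at random.
  We determine how far this method can go. Fix $\eps>0$ and let $k$ be
  large. For every $k$-uniform skeleton on $n$ variables with maximum
  degree at most $(1-\eps)k2^k\ln 2$, the best assignment violates at
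  most $n\exp(-2^{\Omega(\eps^2k)})$ of the randomly signed clauses in
  expectation. Hence the formula is satisfiable with high probability
  unless $n$ is doubly exponential in $k$. No linearity, girth or
  expansion is assumed, and the constant $\ln 2$ is optimal. For larger
  degrees and every $n$, we prove an asymptotically tight bound on
  partial satisfaction. We deduce that $(1+o(1))(\ln 2)^2k^24^k$ clauses
  are necessary and sufficient for random signs on a linear skeleton to
  be unsatisfiable with constant probability. The minimum size for
  arbitrary signs remains open.
\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ Boolean variables. A {\em $k$-set system} $S$ is
a finite list of $k$-element subsets of $V$. A set may be listed several
times, and its copies count as different members. The {\em degree}
$\deg_S(v)$ is the number of members containing $v$, and $\Delta(S)$ is
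the maximum degree. The system is {\em regular} if all degrees are equal,
and {\em linear} if no two members share more than one variable.

There are $2^k$ clauses over a $k$-set $s$. Each of them {\em forbids}
one assignment $\tau\in\{0,1\}^s$, meaning that it is violated exactly by
the extensions of $\tau$. If we select one clause over every member of
$S$, we obtain a $k$-CNF with {\em skeleton} $S$, called linear if $S$ is.
We write $F(S)$ for the random formula in which these clauses are
selected uniformly and independently. For a formula $F$, let $u(F)$ be
the least number of clauses that an assignment violates, counted with
multiplicity. Thus $F$ is satisfiable if and only if $u(F)=0$.\\

\textbf{Examples:} If $S$ consists of $d$ copies of one set, then $F(S)$
is unsatisfiable once all $2^k$ clauses have been drawn. This is the
coupon collector's problem, and it happens at $d\approx k2^k\ln 2$. At the
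other extreme, for a prime $q\geq k$ let $S_q$ consist of the $q^2$ sets
$\{(i,x+iy)\ |\ 1\leq i\leq k\}$ with $x,y\in\mathbb{Z}_q$. This system is
linear, has $kq$ variables, and is regular of degree $q$.

\subsection*{Previous Results}

Let $f(k)$ be the least number of clauses in an unsatisfiable linear
$k$-CNF. Scheder~\cite{scheder07} proved $f(k)\in O(k^44^k)$ by applying
the union bound to $F(S)$ for a dense linear $S$. In the same way he
obtained linear $k$-CNFs with $m$ clauses and
$u(F)\geq(1-\delta)2^{-k}m$, and he pointed out that the argument uses
nothing about the skeleton but its density. Later he showed
$4^k/(8e^2k^2)\leq f(k)\leq 4k^24^k$, where the upper bound again comes
from random signs, on systems like $S_q$~\cite{scheder10}. The union bound
gives only a sufficient condition. It leaves open whether a well-chosen
skeleton makes $F(S)$ unsatisfiable much earlier.

The Lov\'asz Local Lemma~\cite{el} gives a bound in the other direction.
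Gebauer, Szab\'o and Tardos~\cite{gst} proved that every $k$-CNF of degree
at most $(2/e-o(1))2^k/k$ is satisfiable, and that this is tight for
worst-case signs. In the related problem of $2$-coloring linear
hypergraphs, Kozik and Shabanov~\cite{ks} reach degrees of order $2^k$.
The union bound starts to work only at average degree $k2^k\ln 2$.

Much more is known if the skeleton is random, too. Achlioptas and
Peres~\cite{ap} showed that the union bound is then asymptotically tight,
Ding, Sly and Sun~\cite{dss} found the exact threshold for large $k$, and
Achlioptas, Naor and Peres~\cite{anp} treated partial satisfaction. The
model $F(S)$ with arbitrary $S$ is known as the semirandom model in the
study of refutation algorithms at high density, see Guruswami, Kothari and
Manohar~\cite{gkm}. The question closest to ours was studied by Bernshteyn,
Dominik, Kaul and Mudrock~\cite{bdkm}, who put random coloring constraints
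over a large alphabet on the edges of a fixed graph.

\subsection*{Our Contribution}

Fix $0<\eps\leq 1/2$ and let $k$ be sufficiently large. We show that
{\em every} $k$-set system with $\Delta(S)\leq(1-\eps)k2^k\ln 2$ satisfies
$$
\Pr\left(F(S)\textnormal{ is unsatisfiable}\right)\leq\E[u(F(S))]
\leq n\exp\left(-2^{\eps^2k/100}\right)
$$
(Theorem~\ref{thm-sat}). This is a local lemma for random signs, and it
allows degrees larger than the worst-case bound by a factor of order
$k^2$. It implies that all regular skeletons with $n\leq\exp(2^{o(k)})$
have asymptotically the same threshold as the coupon collector. If sets
may be repeated, a doubly exponential limit on $n$ is unavoidable.

For $0<\delta\leq 1$ put
$$
\psi(\delta):=\delta+(1-\delta)\ln(1-\delta)\ ,\qquad\psi(1):=1\ .
$$
If $S$ has $m$ members and
$\Delta(S)\leq(1-\eps)k2^k\ln 2/\psi(\delta)$, we prove
$\E[u(F(S))]\leq(1-\delta+\eps\delta)2^{-k}m$
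(Theorem~\ref{thm-partial}). This holds for all $n$ and $\delta$, and
matches the union bound on every regular skeleton.

Finally, we drop the degree assumption for linear skeletons. Even with the
best choice of $S$, the two constructions of~\cite{scheder07} need
asymptotically $(k2^k\ln 2)^2$ and $(k2^k\ln 2/\psi(\delta))^2$ clauses,
and these numbers suffice. Theorem~\ref{thm-linear} has the precise
statement. These are lower bounds for random signs, not for $f(k)$.

\section{Preliminaries}

We begin with the union bound of~\cite{scheder07}, using the sharp form of
Chernoff's inequality. All our results will be measured against it.

\begin{lemma}
  Let $S$ be a $k$-set system with $m$ members on $n$ variables, and let
  $0<\delta\leq 1$. If $m/n\geq(1+\eps)2^k\ln 2/\psi(\delta)$, then
  $$
  \Pr\left(u(F(S))\leq(1-\delta)2^{-k}m\right)\leq 2^{-\eps n}\ .
  $$
\label{lemma-union}
\end{lemma}

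\textbf{Proof.} The number of clauses violated by a fixed assignment is
binomial with mean $2^{-k}m$. It is at most $(1-\delta)2^{-k}m$ with
probability at most $\exp(-\psi(\delta)2^{-k}m)\leq 2^{-(1+\eps)n}$. Now
sum over all assignments. $\hfill\Box$\\

In Section~\ref{sec-linear} we will need to leave some sets without a
clause. So let
$$
2^{-k-1}\leq\theta\leq 2^{-k}
$$
from now on, and define $F(S,\theta)$ as follows. Independently for every
$s\in S$, each of the $2^k$ clauses over $s$ becomes the clause $C_s$ with
probability $\theta$. With the remaining probability $C_s$ is absent, and
no assignment violates it. We have $F(S)=F(S,2^{-k})$.

Fix $0<\delta\leq 1$. For a subsystem $R\subseteq S$, an assignment
$\alpha\in\{0,1\}^V$ and a partial assignment $\sigma$, define
$$
W_R(\alpha):=\prod_{s\in R}
\frac{1-\delta\cdot\mathbf{1}[\alpha\textnormal{ violates }C_s]}
{1-\delta\theta}\ ,\qquad
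Z(R,\sigma):=2^{-n}\sum_{\alpha\textnormal{ extends }\sigma}W_R(\alpha)\ .
$$
For empty $\sigma$ we write $Z(R)$. Note that $\E[W_R(\alpha)]=1$, hence
$\E[Z(R)]=1$, and that $Z(\emptyset)=1$. If $Z(R)>0$, then the same holds
for all subsystems of $R$, and we let $\nu_R$ be the probability
distribution on assignments proportional to $W_R$. For $\delta=1$, this is
the uniform distribution on the assignments satisfying all clauses over
$R$. For $Y\subseteq V$, let $R-Y$ consist of the members of $R$ that are
disjoint from $Y$.

The next lemma bounds the effect of a single clause on a moment of
$Z(R,\sigma)$. For a real number $L$ with $1<L<1/\theta$, put
\begin{equation}
\varphi(x):=(1-\delta x)^L-1+L\delta x\ ,\qquad
g:=\frac{\theta\varphi(1)}{(L-1)(1-L\delta\theta)}\ .
\label{eq-g}
\end{equation}

\begin{lemma}
  Let $R$ arise from $R_0$ by adding one member $s$. Fix the clauses over
  $R_0$ and a partial assignment $\sigma$ with $Z(R_0,\sigma)>0$. Let
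  $\beta$ be the largest probability of an assignment to $s$ under
  $\nu_{R_0}$ conditioned on $\sigma$. Then, over the choice of $C_s$,
  $$
  \E\left[Z(R,\sigma)^L\right]\leq
  \big(1+(L-1)g\min\{1,L\beta\}\big)\,Z(R_0,\sigma)^L\ .
  $$
\label{lemma-step}
\end{lemma}

\textbf{Proof.} We first check that
\begin{equation}
\varphi(x)\leq\varphi(1)\min\{x,Lx^2\}\qquad\textnormal{for }0\leq x\leq 1\ .
\label{eq-phi}
\end{equation}
We have $\varphi(0)=\varphi'(0)=0$ and
$\varphi''(x)=L(L-1)\delta^2(1-\delta x)^{L-2}$. The first bound follows
from convexity. If $L\leq 2$, then $\varphi''$ is nondecreasing, so
$\varphi(x)\leq x^2\varphi(1)$. If $L\geq 2$, then
$\varphi(x)\leq L(L-1)\delta^2x^2/2$. In this case
$\varphi(1)\geq(L-1)\delta^2$, since $\varphi(1)$ is a convex function of
$L$ with values $0$ and $\delta^2$ at $L=1$ and $L=2$. This proves
(\ref{eq-phi}).

Let $x_\tau$ be the conditional probability of $\tau\in\{0,1\}^s$. The
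ratio $Z(R,\sigma)/Z(R_0,\sigma)$ equals
$(1-\delta x_\tau)/(1-\delta\theta)$ if $C_s$ forbids $\tau$, and
$1/(1-\delta\theta)$ if $C_s$ is absent. As $\sum_\tau x_\tau=1$ and
$(1-\delta\theta)^L\geq 1-L\delta\theta$, its $L$th moment is
$$
\frac{1-L\delta\theta+\theta\sum_\tau\varphi(x_\tau)}{(1-\delta\theta)^L}
\leq 1+\frac{\theta\sum_\tau\varphi(x_\tau)}{1-L\delta\theta}\ .
$$
By (\ref{eq-phi}), the last sum is at most $\varphi(1)\min\{1,L\beta\}$.
$\hfill\Box$

\section{Partial Assignments Carry Little Weight}

A new clause can destroy much of the weight only if some assignment to its
variables carries much of the weight. Both main theorems therefore rest on
an upper bound for
$$
N(R,X):=\sum_{\sigma\in\{0,1\}^X}Z(R,\sigma)^L\ ,\qquad X\subseteq V\ .
$$
The expectation of $N(R,X)$ is of no use, because clauses far from $X$
contribute a factor exponential in $n$. Dividing by $Z(R)^L$ would cancel
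this factor, but a lower bound on $Z(R)$ is what we are trying to prove.
We divide by a substitute that does not depend on the clauses meeting $X$,
and then add these clauses one by one. Those lying almost inside $X$ are
paid for by the degree bound. Any other clause is nearly harmless, unless
much weight sits on an assignment to a larger set, and to the larger set
we can apply induction.

Below, a quotient with numerator $0$ is read as $0$.

\begin{lemma}
  Let $0<\eps\leq 1/2$, let $k$ be sufficiently large in terms of $\eps$,
  and put $j:=\lfloor\eps k/4\rfloor$. Suppose that $L>1$ and the $k$-set
  system $S$ satisfy
  \begin{align}
  (Lk^8)^L&\leq 2^{\eps j(L-1)/4}\ ,\label{eq-L}\\
  \theta\Delta(S)\varphi(1)&\leq(L-1)(1-\eps)k\ln 2\ .\label{eq-degree}
  \end{align}
  Then for all $R\subseteq S$ and $X\subseteq V$ there is a probability
  distribution $\mu_{R,X}$ on the sets $Y$ with $X\subseteq Y\subseteq V$,
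  not depending on the random clauses, such that
  \begin{equation}
  \sum_Y\mu_{R,X}(Y)e^{3|Y|/k}\leq e^{4|X|/k}\ ,
  \label{eq-size}
  \end{equation}
  and such that $M(R,X):=\sum_Y\mu_{R,X}(Y)Z(R-Y)$ satisfies
  \begin{equation}
  \E\left[\frac{N(R,X)}{M(R,X)^\ell}\right]\leq 2^{-\eps(L-1)|X|/4}
  \qquad\textnormal{for }\ell\in\{L-1,L\}\ .
  \label{eq-moment}
  \end{equation}
\label{lemma-moment}
\end{lemma}

\textbf{Proof.} Write $a:=L-1$ and $\kappa:=g/k^3$, with $g$ as in
(\ref{eq-g}). Since $j\leq k/8$, condition (\ref{eq-L}) implies
$2L\leq ak$ and $L\leq 2^{k/2}$. Hence $L\theta\leq 2^{-k/2}$, and for
large $k$ condition (\ref{eq-degree}) gives
$$
g\Delta(S)\leq(1-\eps/2)k\ln 2\ ,\qquad\kappa\Delta(S)\leq k^{-2}\ .
$$
Also $g\leq 2\theta\leq 1$, because $\varphi(1)\leq a\delta$. For $v\in V$
define
$$
p_R(v):=\frac12\exp\left(\frac{g\deg_R(v)}{k-j}\right)\ .
$$
As $(1-\eps/2)/(1-\eps/4)\leq 1-\eps/4$, we have
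$p_R(v)\leq 2^{-\eps/4}$. It therefore suffices to construct $\mu_{R,X}$
such that
\begin{align}
\sum_Y\mu_{R,X}(Y)e^{3|Y|/k}&\leq
\prod_{v\in X}e^{3/k+\kappa\deg_R(v)}\ ,\label{eq-ind1}\\
\E\left[\frac{N(R,X)}{M(R,X)^\ell}\right]&\leq
\prod_{v\in X}p_R(v)^a\ .\label{eq-ind2}
\end{align}
We use induction on $|R|$, for all $X$ at once.

If no member of $R$ meets $X$, let $\mu_{R,X}$ be concentrated on $X$.
Then $M(R,X)=Z(R)$ and $N(R,X)=2^{-a|X|}Z(R)^L$. Both inequalities hold,
because $L-\ell\in\{0,1\}$ and $\E[Z(R)]=1$. Otherwise pick a member
$s\in R$ meeting $X$, and let $R_0$ be $R$ without $s$. Note that
$R-Y=R_0-Y$ for every $Y\supseteq X$.\\

{\em Case 1: $|s\setminus X|<j$.} Put $\mu_{R,X}:=\mu_{R_0,X}$. Then
(\ref{eq-ind1}) is inherited, and $M(R,X)=M(R_0,X)$ does not depend on
$C_s$. By Lemma~\ref{lemma-step}, passing from $R_0$ to $R$ multiplies the
left side of (\ref{eq-ind2}) by at most $1+ag$. It multiplies the right
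side by $\exp(ag|s\cap X|/(k-j))\geq e^{ag}$.\\

{\em Case 2: $|s\setminus X|\geq j$.} Choose a $j$-set
$T\subseteq s\setminus X$ and put
$$
\mu_{R,X}:=(1-\kappa)\mu_{R_0,X}+\kappa\mu_{R_0,X\cup T}\ .
$$
The variables of $T$ contribute at most $e^{4j/k}\leq 2$ to the product in
(\ref{eq-ind1}). So by induction, the left side of (\ref{eq-ind1}) is at
most $1+\kappa$ times the right side for $(R_0,X)$. Since $s$ meets $X$,
this proves (\ref{eq-ind1}) for $(R,X)$.

Let $N_0,M_0$ denote the values of $N,M$ at $(R_0,X)$, and let $N_1,M_1$
denote those at $(R_0,X\cup T)$. Then
$M(R,X)=(1-\kappa)M_0+\kappa M_1$. Fix the clauses over $R_0$, and write
$\E_s$ for the expectation over $C_s$. We claim that
\begin{equation}
\frac{\E_s[N(R,X)]}{M(R,X)^\ell}\leq
e^{2ag/k^2}\frac{N_0}{M_0^\ell}+ag(Lk^6)^L\frac{N_1}{M_1^\ell}\ .
\label{eq-rec}
\end{equation}
If $Z(R_0)=0$, all numerators vanish. So assume $Z(R_0)>0$, and hence
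$M_0,M_1>0$. For $\sigma\in\{0,1\}^X$ with $Z(R_0,\sigma)>0$, let $\beta$
be as in Lemma~\ref{lemma-step}. We have
$\min\{1,L\beta\}\leq k^{-2}+(Lk^2\beta)^L$. Since $T\subseteq s$, we also
have
$$
\beta^LZ(R_0,\sigma)^L\leq\sum_{\tau\in\{0,1\}^T}Z(R_0,\sigma\cup\tau)^L\ .
$$
Summing Lemma~\ref{lemma-step} over $\sigma$ thus gives the two bounds
\begin{align}
\E_s[N(R,X)]&\leq(1+ag)N_0\ ,\label{eq-crude}\\
\E_s[N(R,X)]&\leq(1+ag/k^2)N_0+ag(Lk^2)^LN_1\ .\label{eq-fine}
\end{align}
If $M_1\geq k^4M_0$, then $M(R,X)\geq(1+2g)M_0\geq e^gM_0$. By
(\ref{eq-crude}) and $\ell\geq a$, the left side of (\ref{eq-rec}) is then
at most $N_0/M_0^\ell$. If $M_1<k^4M_0$, then $M(R,X)\geq M_1/k^4$, which
we use for the second term of (\ref{eq-fine}). For the first term we use
$M(R,X)\geq(1-\kappa)M_0$ and
$(1-\kappa)^{-\ell}\leq e^{2\kappa L}\leq e^{ag/k^2}$. This proves
(\ref{eq-rec}).

Now take expectations in (\ref{eq-rec}) and apply induction to both terms.
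We obtain
$$
\E\left[\frac{N(R,X)}{M(R,X)^\ell}\right]\leq
\left(e^{2ag/k^2}+ag(Lk^6)^L2^{-\eps ja/4}\right)
\prod_{v\in X}p_{R_0}(v)^a\ .
$$
By (\ref{eq-L}), the factor in parentheses is at most
$e^{2ag/k^2}+ag/k^2\leq e^{ag/k}$. Since $s$ meets $X$, replacing $R_0$ by
$R$ multiplies the product by at least this much. $\hfill\Box$

\section{Satisfiability for Arbitrary Skeletons}

Lemma~\ref{lemma-moment} tells us something about $\nu_R$ only if
$M(R,X)$ is not much larger than $Z(R)$. We enforce this by deleting small
groups of clauses, at a fixed price per group, so as to maximize $Z$. At
the maximum, no further deletion pays off, and this bounds $M$. Putting a
deleted group back does not pay off either. But for each group this is
very unlikely, and different groups behave independently. This will be
enough to overcome the union bound over all possible deletions. The idea
of following the number of solutions through small random steps, each
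controlled by a bound on the marginals, is familiar from the work of
Johansson, Kahn and Vu~\cite{jkv}.

\begin{theorem}
  Let $0<\eps\leq 1/2$, let $k$ be sufficiently large in terms of $\eps$,
  and let $2^{-k-1}\leq\theta\leq 2^{-k}$. Every $k$-set system $S$ on $n$
  variables with $\theta\Delta(S)\leq(1-\eps)k\ln 2$ satisfies
  $$
  \E[u(F(S,\theta))]\leq n\exp\left(-2^{\eps^2k/100}\right)\ .
  $$
\label{thm-sat}
\end{theorem}

\textbf{Proof.} We use the parameters
$$
\delta:=1\ ,\qquad j:=\lfloor\eps k/4\rfloor\ ,\qquad
L:=2^{\eps j/8}\ ,\qquad b:=L^{-1/2}\ .
$$
Note that $\sqrt L\geq 2^{\eps^2k/64-1}$ outgrows every power of $k$.
Condition (\ref{eq-L}) reads $Lk^8\leq L^{2(1-1/L)}$ and holds for large
$k$. Condition (\ref{eq-degree}) holds because $\varphi(1)=L-1$.

For every variable $v$, partition the members of $S$ containing $v$ into
at most $k^3$ {\em cells} of at most $1/(\theta k^2)$ members each. The
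degree bound allows this. Cells of different variables are regarded as
different, so every member lies in exactly $k$ cells. For a collection
$\Q$ of cells, let $S_\Q$ consist of the members lying in no cell of $\Q$.
Let $\Q^*$ maximize the {\em score}
$$
Z(S_\Q)\,e^{-3|\Q|/k^4}\ ,
$$
with ties broken by a fixed rule. The collection of all cells has positive
score, so the clauses over $S_{\Q^*}$ are satisfiable. Therefore
\begin{equation}
u(F(S,\theta))\leq|\Q^*|/(\theta k^2)\leq 2^k|\Q^*|\ .
\label{eq-u}
\end{equation}

Fix a collection $\Q$ and write $R:=S_\Q$. We will bound $\Pr(\Q^*=\Q)$.
Call $\Q$ {\em stable} if
$$
Z(R-Y)\leq e^{3|Y|/k}Z(R)\qquad\textnormal{for all }Y\subseteq V\ .
$$
If $\Q^*=\Q$, then $\Q$ is stable, since adding all cells of the variables
in $Y$ does not raise the score. For stable $\Q$, taking $Y=V$ shows
$Z(R)>0$. In this case call a $j$-set of variables {\em heavy} if some
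assignment to it has probability greater than $b$ under $\nu_R$. Choose a
maximal family of disjoint heavy sets by a fixed rule, and let $B(\Q)$ be
its union. Both stability and $B(\Q)$ depend only on the clauses over
$R$.\\

{\em Claim 1. For every $B\subseteq V$,}
$$
\Pr\left(\Q\textnormal{ is stable and }B(\Q)=B\right)\leq
e^{-\sqrt L|B|/k}\ .
$$

We may assume $|B|=rj$ with $r\geq 1$. Put $t:=\lceil br/2\rceil$ and
suppose the event occurs. On each of the $r$ heavy sets fix an assignment
of probability greater than $b$. Let $\xi$ count how many of them a sample
from $\nu_R$ extends. Its mean is at least $br$. The function
$\binom{x}{t}$, set to $0$ for $x\leq t-1$, is convex and nondecreasing,
so the mean of $\binom{\xi}{t}$ is at least $\binom{br}{t}$. Hence some
$t$ of the $r$ assignments occur together with probability at least
$$
\binom{br}{t}\Big/\binom{r}{t}=\prod_{i=0}^{t-1}\frac{br-i}{r-i}
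\geq(b/2)^t\ .
$$
Their variables form a set $X\subseteq B$ of size $tj$ with
$N(R,X)\geq(b/2)^{tL}Z(R)^L$. Stability and (\ref{eq-size}) give
$M(R,X)\leq e^{4tj/k}Z(R)\leq 2^tZ(R)$. Thus
$$
N(R,X)/M(R,X)^L\geq(b/4)^{tL}\ .
$$
For a fixed $X$, by Markov's inequality, (\ref{eq-moment}) and
(\ref{eq-L}), this has probability at most
$$
\left((4/b)^L2^{-\eps j(L-1)/4}\right)^t\leq
\left(\frac{4}{bLk^8}\right)^{Lt}\leq e^{-Lt}\leq e^{-4\sqrt L|B|/k}\ .
$$
The last step uses $t\geq b|B|/(2j)$ and $j\leq k/8$. There are at most
$2^{|B|}$ choices for $X$, and Claim 1 follows.\\

Say that $B$ {\em captures} a member $s$ if $|s\setminus B|<j$. Let
$c_Q(B)$ be the number of members of the cell $Q$ that $B$ captures. At
most $\Delta(S)|B|/(k-j)\leq|B|/\theta$ members of $S$ are captured, so
\begin{equation}
\sum_Q\theta c_Q(B)\leq k|B|\ ,
\label{eq-captured}
\end{equation}
where the sum runs over all cells. Put $\eta:=\exp(-\sqrt L/k^7)$.\\

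{\em Claim 2. Fix the clauses over $R$ such that $\Q$ is stable and
$B(\Q)=B$. The conditional probability that $\Q^*=\Q$ is at most}
$$
\prod_{Q\in\Q}\left(\eta+2k^4\theta c_Q(B)\right)\ .
$$

For $Q\in\Q$, let $Q^\circ$ consist of the members of $Q$ that lie in no
other cell of $\Q$. These are the members that return if we drop $Q$ from
$\Q$. Define
$$
\Lambda_Q:=\sum_{s\in Q^\circ}\nu_R(\alpha\textnormal{ violates }C_s)\ ,
\qquad w_Q:=\theta|Q^\circ|\leq k^{-2}\ .
$$
The systems $Q^\circ$ have no members in common with each other or with
$R$. So the summands of all the $\Lambda_Q$ are mutually independent, and
each has mean $\theta$. If $\Lambda_Q\leq w_Q+k^{-4}$, then
$$
\frac{Z(R\cup Q^\circ)}{Z(R)}\geq
\frac{1-\Lambda_Q}{(1-\theta)^{|Q^\circ|}}\geq
(1-w_Q-k^{-4})(1+w_Q)\geq 1-2k^{-4}-k^{-6}\ .
$$
This exceeds $e^{-3/k^4}$, so dropping $Q$ raises the score. Hence
$\Q^*=\Q$ requires $\Lambda_Q>w_Q+k^{-4}$ for every $Q\in\Q$.

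For a given $Q$, this can happen in two ways. First, the captured members
may contribute more than $k^{-4}/2$ to $\Lambda_Q$. By Markov's
inequality, this has probability at most $2k^4\theta c_Q(B)$. Second, the
contribution of the other members may exceed its mean by $k^{-4}/2$. Each
of these members contains a $j$-set disjoint from $B$, and by maximality
this set is not heavy. So their summands lie in $[0,b]$ and have total
variance at most $bk^{-2}$. By Bernstein's inequality, the second event
has probability at most
$$
\exp\left(-\frac{k^{-8}/4}{2bk^{-2}+bk^{-4}/3}\right)\leq
\exp\left(-\frac{\sqrt L}{12k^6}\right)\leq\eta\ .
$$
Multiplying over $Q\in\Q$ proves Claim 2.\\

We combine the two claims, sum over $\Q$ first, and use
(\ref{eq-captured}):
\begin{align*}
\E\left[2^{|\Q^*|}\right]
&\leq\sum_{B\subseteq V}e^{-\sqrt L|B|/k}\sum_\Q\prod_{Q\in\Q}
\left(2\eta+4k^4\theta c_Q(B)\right)\\
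&\leq\sum_{B\subseteq V}e^{-\sqrt L|B|/k}
\exp\left(2\eta k^3n+4k^5|B|\right)\\
&\leq\exp\left(2\eta k^3n+ne^{4k^5-\sqrt L/k}\right)\ .
\end{align*}
By Jensen's inequality and (\ref{eq-u}),
$$
\E[u(F(S,\theta))]\leq\frac{2^kn}{\ln 2}
\left(2\eta k^3+e^{4k^5-\sqrt L/k}\right)\leq ne^{-\sqrt L/k^8}\ .
$$
Finally, $\sqrt L/k^8\geq 2^{\eps^2k/100}$ for large $k$. $\hfill\Box$\\

A regular system of degree $d$ has $dn/k$ members. So
Theorem~\ref{thm-sat} and Lemma~\ref{lemma-union} locate the threshold.

\begin{corollary}
  Fix $0<\eps\leq 1/2$. For each $k$, let $S$ be a regular $k$-set system
  of degree $d$ on at most $\exp(2^{\eps^2k/200})$ variables. As
  $k\to\infty$, the probability that $F(S)$ is satisfiable tends to $1$ if
  $d\leq(1-\eps)k2^k\ln 2$, and to $0$ if $d\geq(1+\eps)k2^k\ln 2$.
\end{corollary}

The bound in Theorem~\ref{thm-sat} has the right shape. Take $n/k$
disjoint sets and list each of them $2^k$ times. A given set receives all
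$2^k$ clauses with probability $(2^k)!/2^{k2^k}\geq\exp(-2^k)$. Hence
$\E[u(F(S))]\geq(n/k)\exp(-2^k)$, and $F(S)$ is unsatisfiable with
probability close to $1$ once $n$ is much larger than $k\exp(2^k)$.

\section{Partial Satisfaction for Arbitrary Skeletons}

A random assignment violates a $2^{-k}$ fraction of the clauses. Above the
threshold, we ask what part $\delta$ of this fraction the best assignment
can save. Lemma~\ref{lemma-union} limits $\delta$, and we now show that on
regular skeletons this limit is asymptotically attained. We plant a good
assignment, as is common for random formulas~\cite{aco}, and then correct
the distribution of the formula clause by clause. This time we apply
Lemma~\ref{lemma-moment} with $L$ close to $1$.

\begin{theorem}
  Let $0<\eps\leq 1/2$, let $k$ be sufficiently large in terms of $\eps$,
  and let $2^{-k-1}\leq\theta\leq 2^{-k}$ and $0<\delta\leq 1$. Every
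  $k$-set system $S$ with $m$ members and
  $\theta\Delta(S)\psi(\delta)\leq(1-\eps)k\ln 2$ satisfies
  $$
  \E[u(F(S,\theta))]\leq(1-\delta+\eps\delta)\,\theta m\ .
  $$
\label{thm-partial}
\end{theorem}

\textbf{Proof.} Put $L:=1+\eps/2$. As functions of $\delta$, both
$\varphi(1)$ and $\psi(\delta)$ vanish at $0$ together with their first
derivatives. Their second derivatives are $L(L-1)(1-\delta)^{L-2}$ and
$(1-\delta)^{-1}$. Hence $\varphi(1)\leq L(L-1)\psi(\delta)$. Since
$L(1-\eps)\leq 1-\eps/2$, condition (\ref{eq-degree}) holds with $\eps/2$
in place of $\eps$. So does (\ref{eq-L}) for large $k$, where now
$j=\lfloor\eps k/8\rfloor$.

Define the {\em planted} distribution on pairs $(\alpha,F)$ by giving each
pair $2^{-n}W_S(\alpha)$ times the probability of $F$ under
$F(S,\theta)$. We write $\Pr^*$ and $\E^*$ for it. Here $\alpha$ is
uniform, the clauses are independent given $\alpha$, and each is violated
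by $\alpha$ with probability $\theta(1-\delta)/(1-\delta\theta)$. For
$R\subseteq S$, the clauses over $R$ have density $Z(R)$ with respect to
their original distribution. Given these clauses, $\alpha$ has
distribution $\nu_R$.

Let $\nu_R(\tau)$ be the probability that a sample from $\nu_R$ extends
$\tau$. We claim that for all $R\subseteq S$ and $s\in S$,
\begin{equation}
\E^*\Big[\sum_{\tau\in\{0,1\}^s}\nu_R(\tau)^2\Big]\leq\eps\ .
\label{eq-collision}
\end{equation}
Fix a $j$-set $X\subseteq s$, and abbreviate $Z:=Z(R)$, $N:=N(R,X)$ and
$M:=M(R,X)$. The sum in (\ref{eq-collision}) is the probability that two
independent samples agree on $s$. So it is at most $1$, and it is also at
most $\sum_{\sigma\in\{0,1\}^X}\nu_R(\sigma)^2\leq N/Z^L$, as $L\leq 2$.
We have $\E^*[M/Z]\leq\E[M]=1$, and therefore
$\Pr^*(M>2Z/\eps)\leq\eps/2$. It follows that the left side of
(\ref{eq-collision}) is at most
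$$
\frac\eps2+\left(\frac2\eps\right)^{L-1}
\E^*\left[\frac{N}{ZM^{L-1}}\right]=
\frac\eps2+\left(\frac2\eps\right)^{L-1}
\E\left[\frac{N}{M^{L-1}}\right]\ .
$$
By (\ref{eq-moment}), the last expectation is at most $2^{-\eps^2j/16}$.
This proves (\ref{eq-collision}) for large $k$.

Now list the members as $s_1,\dots,s_m$, and let $R_i$ consist of those
before $s_i$. Draw a planted pair $(\alpha,F)$, and build a second formula
$F'$ using fresh randomness for each $i$. With probability
$1-\delta\theta$, let $C'_i:=C_{s_i}$. With probability $\delta\theta$,
draw $\tau\in\{0,1\}^{s_i}$ with probability $\nu_{R_i}(\tau)$, and let
$C'_i$ forbid $\tau$. The distributions $\nu_{R_i}$ always refer to the
planted formula $F$.

Condition on the planted clauses over $R_i$ and on the fresh randomness of
the earlier steps. This determines $C'_1,\dots,C'_{i-1}$, and $\alpha$ has
conditional distribution $\nu_{R_i}$. So $C'_i$ forbids a given $\tau$
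with conditional probability
$$
(1-\delta\theta)\cdot\frac{\theta(1-\delta\nu_{R_i}(\tau))}
{1-\delta\theta}+\delta\theta\,\nu_{R_i}(\tau)=\theta\ .
$$
Thus $F'$ is distributed exactly as $F(S,\theta)$. By
(\ref{eq-collision}), the probability that $\alpha$ violates $C'_i$ is
$$
\theta(1-\delta)+\delta\theta\,
\E^*\Big[\sum_\tau\nu_{R_i}(\tau)^2\Big]\leq
(1-\delta+\eps\delta)\theta\ .
$$
Summing over $i$ bounds the expectation of $u(F')$. $\hfill\Box$

\section{Lower Bounds for Linear Skeletons}
\label{sec-linear}

A small linear system may have variables of very large degree. Erd\H{o}s
and Lov\'asz~\cite{el} deal with this by deleting one element of largest
degree from every set. We follow them, but two refinements are needed to
keep the constant. The first is a better choice of the deleted elements.

\begin{lemma}
  Let $S$ be a linear $k$-set system with $m$ members. One can delete one
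  variable from each member such that the resulting $(k-1)$-set system has
  maximum degree at most $\lceil\sqrt m\rceil$.
\label{lemma-trim}
\end{lemma}

\textbf{Proof.} Put $D:=\lceil\sqrt m\rceil$. Build a network with an arc
of capacity $k-1$ from the source to each member, an arc of capacity $1$
from each member to each of its variables, and an arc of capacity $D$ from
each variable to the sink. An integral flow of value $(k-1)m$ tells us
which variables to keep. So it suffices to show that every cut has at
least this capacity.

Let $X$ be the set of variables on the source side of a cut, and put
$x_s:=\max\{0,|s\cap X|-1\}$. The arcs at $s$ contribute at least
$\min\{k-1,|s\setminus X|\}=k-1-x_s$. The capacity is therefore at least
$(k-1)m-\sum_sx_s+D|X|$. No pair of variables lies in two members, so
$$
\sum_sx_s^2\leq\sum_s|s\cap X|\,(|s\cap X|-1)\leq|X|^2\ .
$$
The Cauchy--Schwarz inequality gives $\sum_sx_s\leq\sqrt m\,|X|\leq D|X|$.
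$\hfill\Box$\\

Deleting a literal doubles the probability that a clause is violated. The
second refinement recovers this factor: with random signs, we may keep
each shortened clause with probability only $1/2$. Exchanging clauses one
at a time in this manner is a known technique. It appears in the
interpolation method of Bayati, Gamarnik and Tetali~\cite{bgt}, and short
and long clauses have been compared by Friedgut~\cite{friedgut} and by
Carenini (see~\cite[Section 6.1]{panchenko}).

\begin{lemma}
  Let $S'$ arise from a $k$-set system $S$ by deleting one variable from
  each member. Then $\E[u(F(S))]\leq\E[u(F(S',2^{-k}))]$.
\label{lemma-shorten}
\end{lemma}

\textbf{Proof.} We pass from one model to the other member by member.
Consider the step that replaces $s$ by $s'\subseteq s$, and fix the formula
$H$ made of all other clauses. Call an assignment {\em optimal} if it
violates exactly $u(H)$ clauses of $H$. Adding a clause raises $u$ by one
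if all optimal assignments violate it, and leaves $u$ unchanged otherwise.
So the expected increase caused by the clause over $s$ is $2^{-k}$ if all
optimal assignments agree on $s$, and $0$ if they do not. The same holds
for $s'$ in the model $F(S',2^{-k})$. Assignments that agree on $s$ also
agree on $s'$, so the step does not decrease the expectation of $u$.
$\hfill\Box$

\begin{theorem}
  Let $0<\eps\leq 1/2$, and let $k$ be sufficiently large in terms of
  $\eps$. For $0<\delta\leq 1$ put $m_\delta:=(k2^k\ln 2/\psi(\delta))^2$.
  \begin{enumerate}
  \item[(a)] If $S$ is a linear $k$-set system with at most
    $(1-\eps)m_1=(1-\eps)(\ln 2)^2k^24^k$ members, then $F(S)$ is
    unsatisfiable with probability at most $\exp(-2^{\eps^2k/1000})$.
  \item[(b)] If $S$ is a linear $k$-set system with
    $m\leq(1-\eps)m_\delta$ members, then
    $\E[u(F(S))]\leq(1-\delta+\eps\delta)2^{-k}m$.
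  \item[(c)] There is a linear $k$-set system $S$ with
    $m\leq(1+\eps)m_\delta$ members such that $u(F(S))>(1-\delta)2^{-k}m$
    with probability at least $1-2^{-\eps 2^k}$. For $\delta=1$ this means
    that $F(S)$ is unsatisfiable.
  \end{enumerate}
\label{thm-linear}
\end{theorem}

\textbf{Proof.} Let $S$ be linear with $m\leq(1-\eps)m_\delta$ members,
and take $S'$ from Lemma~\ref{lemma-trim}. Since $\psi(\delta)\leq 1$, for
large $k$ we have
$$
2^{-k}\Delta(S')\psi(\delta)\leq\sqrt{1-\eps}\,k\ln 2+2^{-k}
\leq(1-\eps/3)(k-1)\ln 2\ .
$$
So Theorem~\ref{thm-partial} applies to $S'$ with $\theta=2^{-k}$, and
with $k-1$ and $\eps/3$ in place of $k$ and $\eps$. Together with
Lemma~\ref{lemma-shorten}, it gives (b). For $\delta=1$ we apply
Theorem~\ref{thm-sat} instead. At most $km\leq k^34^k$ variables occur in
$S'$, and we discard the others. Then
$$
\E[u(F(S))]\leq k^34^k\exp\left(-2^{\eps^2(k-1)/900}\right)\ ,
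$$
and (a) follows from Markov's inequality.

For (c), the prime number theorem provides a prime $q$ between
$(1+\eps/4)\sqrt{m_\delta}$ and $\sqrt{(1+\eps)m_\delta}$. The system
$S_q$ from the introduction has $m=q^2$ members and $n=kq\geq 4\cdot 2^k$
variables, so $m/n\geq(1+\eps/4)2^k\ln 2/\psi(\delta)$. Now apply
Lemma~\ref{lemma-union}. $\hfill\Box$\\

Part (c) is the construction of~\cite{scheder07,scheder10} with optimized
constants. The new parts are (a) and (b), which show that no linear
skeleton does asymptotically better. Since $\psi(\delta)\sim\delta^2/2$ as
$\delta\to 0$, the optimum for small $\delta$ is about
$4(\ln 2)^2k^24^k\delta^{-4}$. The calculation in~\cite{scheder07} gives
order $k^44^k\delta^{-4}$, so its dependence on $\delta$ cannot be improved
with random signs.

\section{Conclusion}

For large $k$ and random signs, the maximum degree that guarantees almost
complete satisfiability is $(1+o(1))k2^k\ln 2$, however the clauses
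overlap. The best bound that random signs give for linear formulas with
constant probability is $f(k)\leq(1+o(1))(\ln 2)^2k^24^k$. We do not know
whether this is the true order of $f(k)$. By Theorem~\ref{thm-linear}, a
formula that beats it by a constant factor must take its signs from a
doubly exponentially small fraction of the patterns on its skeleton.

Two further questions remain. The coupon collector suggests that the term
$\eps^2k$ in Theorem~\ref{thm-sat} might be improved to order $\eps k$.
Moreover, our proofs give no efficient way to find the assignments whose
existence they establish. It would be interesting to know up to which
degree this can be done on every skeleton.

\end{document}
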